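# Exact Recovery of Smooth Manifolds and Their Tangent Spaces under Noise of Unknown Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Points are drawn from a smooth closed manifold and perturbed by independent, centered noise. Nothing is known about the noise except a bound on its radius: its coordinates may be dependent, it need not be symmetric, and its characteristic function may vanish. We prove that below a positive noise radius the distribution of the data determines the manifold, the sampling density and the noise distribution exactly. The result covers every closed curve, every submanifold of a sphere, and all other closed manifolds satisfying an explicit nondegeneracy condition, with every smooth positive density. No analyticity is assumed. Consequently, tangent spaces can be estimated consistently at a fixed noise level without a noise model. The proof cancels the common zeros of two Fourier transforms and tracks a hypothetical discrepancy between two manifolds across all scales.

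*Keywords:* manifold-valued data, tangent space, curvature, noise, identifiability, blind deconvolution.

## 1. Introduction and Overview of the Main Results

### 1.1 Separating Noise from Geometry: Motivation and Goals

A noisy sample from a manifold departs from the tangent plane both because the manifold bends and because the points are perturbed. Kaslovsky and Meyer [13] quantified how these effects compete in local PCA under isotropic Gaussian noise. Their *geometric uncertainty principle* says that recovery requires the product of curvature and noise level to be small. They note that a similar condition arises in homology inference [15], and they point out that in practice both noise and curvature must be recovered from the data.

This raises a question that precedes the choice of an algorithm. If the noise distribution is unknown, can noise and geometry be told apart at all? A small ripple in the manifold might be compensated exactly by a change in the noise distribution. The tangent spaces would then be undetermined even by infinitely many samples. Our goal is to rule this out.

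Most earlier work specifies the noise. It is Gaussian in the deconvolution analysis of Genovese et al. [10] and in the large-noise theorem of Fefferman et al. [8]. It is Gaussian with vanishing variance in the recent papers [4, 16], and uniform on a tube in [2]. Aamari and Levrard [1] allow general bounded noise normal to the manifold, but their error bounds do not tend to zero at a fixed noise level.

The closest results are those of Gassiat, Le Corff and Lehéricy [9] and of Capitao-Miniconi, Gassiat and Lehéricy [3]. They identify a signal and its support under unknown noise that splits into *two independent blocks of coordinates*. Independence between errors also underlies the regression theorem of Schennach and Hu [17]. We assume no such structure, and draw the missing information from the geometry of the signal.

### 1.2 Overview of the Results

We observe $Y=X+Z$, where $X$ has a smooth positive density on a closed $d$-dimensional manifold $M\subset\mathbb R^D$. The noise $Z$ is centered and independent of $X$.

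**Informal Main Result.** *Fix bounds on the smoothness of the manifolds and densities under consideration, and let $M$ be admissible. If $|Z|$ is bounded by a small enough positive constant, then the distribution of $Y$ determines $M$ and the distributions of $X$ and $Z$.*

Admissibility is defined in Section 2.1. All closed curves are admissible, and so are all manifolds of unit-norm data.

The difficulty lies at high frequencies. Moment comparisons show that two competing models agree to high accuracy at coarse scales, but they leave open a fine oscillation of the manifold or its density. Dividing by the characteristic function of the noise does not resolve this. At frequency $\lambda$ that function can be exponentially small in $\lambda$, whereas smoothness controls errors only up to powers of $\lambda$. We instead find a frequency at which the oscillation is present and the noise is harmless, and derive a geometric contradiction there.

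Section 2 gives the model and the analytic tools. Section 3 states the theorem and deduces it from three propositions. Section 4 treats estimation, and Section 5 discusses the scope of the result. The propositions are proved in the appendix.

## 2. Mathematical Preliminaries

### 2.1 Geometric Data Model

Fix $1\le d<D$ and positive numbers $L=(L_0,L_1,\dots)$. Let $\mathcal S$ be the set of probability measures $\mu=f\,\mathrm{vol}_M$ with the following properties.

- $M\subset \overline B(0,L_0)$ is a compact $C^\infty$ submanifold of dimension $d$, without boundary, with reach at least $1/L_0$.
- The density satisfies $f\ge 1/L_0$.
- For every $k\geq1$, the nearest-point projection $\pi_M$ and the function $f\circ\pi_M$ have $C^k$ norm at most $L_k$ on the tube of radius $1/(2L_0)$ about $M$.

Every smooth positive probability density on a smooth closed manifold belongs to such a class. By the Arzelà–Ascoli theorem, $\mathcal S$ is compact, and weak convergence in $\mathcal S$ implies smooth convergence of the manifolds and densities.

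Let $\mathcal N_\rho$ be the set of *all* centered probability measures on $\overline B(0,\rho)$. The data have distribution $\mu*\nu$, with $\mu\in\mathcal S$ and $\nu\in\mathcal N_\rho$.

Write $T_xM$ and $N_xM$ for the tangent and normal spaces, and $P_x$ for the orthogonal projector onto $T_xM$. A *critical point of* $\theta\in\mathbb R^D$ is a critical point of the height function $y\mapsto\theta\cdot y$ on $M$. It is nondegenerate when all $d$ principal curvatures in the normal direction $\theta$ are nonzero. For a unit vector $n$, the *depth* of $y$ is
$$\Delta_n(y)=\max_{x\in M}n\cdot x-n\cdot y .$$

**Definition.** $M$ is *admissible* if at least one of the following holds.

- **(a)** $d=1$.
- **(b)** Every normal space $N_xM$ contains a vector whose height function has a unique maximum point, and this point is nondegenerate.
- **(c)** $d=D-1$, and the set of unit normals at points of zero Gauss–Kronecker curvature contains no arc of a great circle.

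**Remark 1.** Condition (b) holds for every submanifold of a sphere: take the radial vector. It also holds for the $R$-exposed manifolds of [8]. It is weaker than exposedness, since the maximum need not occur at $x$. Almost every vector has a unique nondegenerate maximum, so (b) fails only when an entire normal space lies in the exceptional null set. Condition (c) includes nonconvex hypersurfaces such as tori of revolution.

### 2.2 Fourier Transforms and Subharmonic Functions

For a compactly supported signed measure $\sigma$, put
$$\widehat\sigma(\zeta)=\int e^{-i\zeta\cdot y}d\sigma(y),\qquad W_s\sigma(x,\zeta)=\int e^{-i\zeta\cdot y-s|y-x|^2/2}d\sigma(y),$$
where $\zeta\in\mathbb C^D$. The second expression is the wave packet transform [5], and $W_0\sigma=\widehat\sigma$.

Let $\|\sigma\|_{-k}=\sup\{|\int F\,d\sigma|:\|F\|_{C^k}\le1\}$. Suppose that $\lambda\ge1$ and that $|\partial^\gamma F|\le A\lambda^{|\gamma|}$, for $|\gamma|\le k$, within distance $1/\lambda$ of the support of $\sigma$. Inserting a cutoff at that scale gives
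$$\Big|\int F\,d\sigma\Big|\le C_k\,A\,\lambda^k\|\sigma\|_{-k}.\tag{1}$$

For a plurisubharmonic function $u$, let $u_w$ be its convolution with a fixed smooth radial probability density, scaled to the complex ball of radius $w$. Then $u\le u_w$. We use three standard facts; see [12] for background.

**(F1)** Suppose $u\le U$ on $B(\zeta,4w)$ and $u\ge U-b$ at some point of $B(\zeta,w)$. By the sub-mean-value inequality at that point, the mean of $U-u$ on $B(\zeta,2w)$ is at most $Cb$. Hence $u_w(\zeta)\ge U-Cb$, and the Riesz mass of $u$ on $B(\zeta,w)$ is at most $Cbw^{2D-2}$.

**(F2)** Two nonzero entire functions can be written as $GA$ and $GB$, where the germs of $A$ and $B$ are relatively prime at every point. This follows from the solvability of the second Cousin problem.

**(F3)** If $a_j$ are plurisubharmonic on $\mathbb C^D$ and $\partial\bar\partial a_j\to0$ as distributions, then on any ball there are pluriharmonic $k_j$ with $a_j-k_j\to0$ in $L^1$. Indeed, on a larger ball the Newtonian potential of the Riesz mass of $a_j$ tends to zero in $L^1$. The harmonic remainder has $\partial\bar\partial$ tending to zero smoothly, and the $\partial\bar\partial$-lemma applies.

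## 3. Main Results

### 3.1 Identifying the Manifold and the Noise

**Theorem 1 (Main Result).** *Let $\mathcal K\subset\mathcal S$ be a closed family of measures with admissible supports. There is $\rho_0>0$ such that, for all $\mu\in\mathcal K$, $\mu'\in\mathcal S$ and $\nu,\nu'\in\mathcal N_{\rho_0}$,*
$$\mu*\nu=\mu'*\nu'\quad\Longrightarrow\quad\mu=\mu'\ \text{ and }\ \nu=\nu'.$$

For example, $\mathcal K$ may be a single measure with admissible support, all of $\mathcal S$ when $d=1$, or all members of $\mathcal S$ supported in the unit sphere. The competitor $\mu'$ need not have admissible support.

If $\mu=\mu'$, then $\nu=\nu'$, because the Fourier transforms are entire. So, if the theorem fails, there are $\rho_j\to0$ and models with noise radius $\rho_j$ such that
$$\mu_j*\nu_j=\mu_j'*\nu_j',\qquad\mu_j\ne\mu'_j.$$
The supports $M_j$ and $M_j'$ are within Hausdorff distance $2\rho_j$. After passing to a subsequence, $\mu_j$ and $\mu_j'$ converge to the same $\mu_\infty\in\mathcal K$. From now on $M$ denotes its support.

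For an integer $m\ge6D$, to be chosen, set
$$\omega_j=\|\mu_j'-\mu_j\|_{-m},\qquad\alpha_j=\frac{\mu_j'-\mu_j}{\omega_j},\qquad\beta_j=\frac{\nu_j-\nu_j'}{\omega_j}.$$
Then
$$\|\alpha_j\|_{-m}=1,\qquad\widehat\alpha_j\,\widehat{\nu'_j}=\widehat\mu_j\,\widehat\beta_j.\tag{2}$$

**Proposition 2.** *The sequence $\alpha_j$ tends to zero in the sense of distributions.*

The discrepancy must therefore move to high frequencies. Let $x\in M$ and let $e\in T_xM$ be a unit vector. We say there is a *packet of order $q$ at $(x,e)$* if, along a subsequence, there are $\lambda_j\to\infty$, $x_j\to x$ and $\xi_j\in\mathbb R^D$ such that
$$\operatorname{dist}(x_j,M_j\cup M_j')\le\lambda_j^{-1/2},\qquad \big|W_{\lambda_j^{3/2}}\alpha_j(x_j,\xi_j)\big|\ge\lambda_j^q,$$
and $\xi_j/\lambda_j\to\theta_0$, where $P_x\theta_0$ is a positive multiple of $e$.

**Proposition 3.** *Let $q\ge0$ be an integer and $\chi\in C_c^\infty(\mathbb R^D)$. If there is no packet of order $q$ at any point of $M\cap\operatorname{supp}\chi$, then $\|\chi\alpha_j\|_{-(q+3D)}$ is bounded.*

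Packets will be excluded by comparing depths. A *probe* at $(x,e)$ consists of

- a unit normal $n\in N_xM$;
- a vector $\theta$ such that $P_x\theta$ is a positive multiple of $e$;
- a nondegenerate critical point $p$ of $\theta$;
- a number $c\in(0,1]$.

**Proposition 4.** *There is $c_*>0$, depending only on $D$ and $L$, such that the following hold for every probe at $(x,e)$.*

*(i) If $\Delta_n(x)<c_*c^2$ and every critical point of $\theta$ has depth greater than $c$, there is no packet of order $2D$ at $(x,e)$.*

*(ii) Suppose $\Delta_n(p)<c_*c^2$, and there is no packet of order $2D$ in some neighborhood of $\{y\in M:\Delta_n(y)\le c\}$. If $m\ge m_0$, there is no packet of order $m-3D-1$ at $(x,e)$. Here $m_0$ depends only on $D,L,c$ and a radius $r_0$ within which $p$ is the only critical point of $\theta$.*

**Proof of Theorem 1.** Let $\mathcal U$ be the set of $x\in M$ such that every $(x,e)$ has a probe satisfying the hypotheses of (i). These hypotheses persist under small changes of $(x,e)$, because nondegenerate critical points persist and critical sets vary upper semicontinuously. Since the unit sphere of $T_xM$ is compact, $\mathcal U$ is open. It does not depend on $m$, and it carries no packet of order $2D$.

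We claim that each $x\in M$ has a unit normal $n$ with two properties:

1. The set $\Gamma=\{y\in M:\Delta_n(y)=0\}$ lies in $\mathcal U$.
2. For each unit $e\in T_xM$, there are vectors $\theta$ arbitrarily close to $n$ that have a nondegenerate maximum point and for which $P_x\theta$ is a positive multiple of $e$.

The vector $n$ is normal at every $y\in\Gamma$. Thus, for the first property, it suffices to find for each $(y,e)$ a vector $\theta$ such that $P_y\theta$ is a positive multiple of $e$, and $\theta$ has a nondegenerate critical point but no critical point in $\Gamma$.

*Case (a).* Let $n$ be the direction of a point of largest norm in the projection of $M$ onto $N_xM$. Then $\Gamma$ lies in a line parallel to $T_xM$. At a nonisolated point of $\Gamma$ the tangent line is $T_xM$, so only countably many tangent lines occur on $\Gamma$. Almost every $\theta$ is orthogonal to none of them and, by Sard's theorem, has only nondegenerate critical points. The constraint on the tangential part of $\theta$ defines an open half-space. Both properties follow.

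*Case (b).* Take the vector $n$ supplied by (b). Then $\Gamma$ is a single point, and vectors near $n$ still have a unique nondegenerate maximum. Both properties follow by taking $\theta=n+te$ with small $t>0$.

*Case (c).* Take either unit normal. Every point of $\Gamma$ has tangent space $n^\perp$. For each unit $e\perp n$, there are arbitrarily small $t>0$ such that $n+te$ has only nondegenerate critical points. None of these points lies in $\Gamma$. The claim is proved.

For each $(x,e)$, choose $c$ so small that $\{\Delta_n\le c\}\subset\mathcal U$. Then choose $\theta$ so close to $n$ that its maximum point $p$ satisfies $\Delta_n(p)<c_*c^2$. This gives a probe for (ii). Nearby pairs $(x,e)$ have such probes with the same $c$ and a common $r_0$. By compactness of the unit tangent bundle, one value of $m$ works for all pairs.

For this $m$ there are no packets of order $m-3D-1$. By Proposition 3, $\|\alpha_j\|_{-(m-1)}$ is bounded. Proposition 2 and the compact embedding of $C^m$ in $C^{m-1}$ on a ball now give $\|\alpha_j\|_{-m}\to0$. This contradicts (2). ∎

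**Remark 2.** The noise may also contain an independent centered Gaussian component with unknown covariance $\Sigma$ of any size. Indeed,
$$\log\mathbb E e^{t\theta\cdot Y}=\tfrac12t^2\theta^{T}\Sigma\theta+O(|t|).$$
Thus $\Sigma$ is determined, and its characteristic function can be divided out before applying Theorem 1.

### 3.2 A Geometric Uncertainty Principle for Identification

A restriction on the noise radius is necessary. Let $\mu$ and $\mu'$ be uniform on centered $d$-spheres of radii $r<r'$. Each is a possible noise distribution for the other, and $\mu*\mu'=\mu'*\mu$. Both manifolds have curvature at most $1/r$, and both noises have radius at most $r'$. Identification can therefore fail whenever
$$(\text{curvature})\times(\text{noise radius})>1.$$
Theorem 1 shows that the ambiguity disappears completely below a positive radius. For unknown noise, a trade-off of the kind proposed in [13] thus governs whether the data determine the tangent spaces at all.

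## 4. Application to Tangent Space Estimation

Let $\mathbb P_N$ be the empirical distribution of $N$ independent observations, and let $\mathsf W_1$ be the Wasserstein distance. Choose a measurable minimizer $(\widetilde\mu,\widetilde\nu)$ of $\mathsf W_1(\mathbb P_N,\mu*\nu)$ over the compact set $\mathcal S\times\mathcal N_{\rho_0}$, and put $\widetilde M=\operatorname{supp}\widetilde\mu$.

Let $\mathcal L(M,M')$ be the Hausdorff distance between the sets of pairs $(x,P_x)$ of the two manifolds, with the Frobenius norm on projectors. This loss controls both the base points and the tangent spaces.

**Corollary 5.** *For every $\varepsilon>0$,*
$$\lim_{N\to\infty}\ \sup_{\mu\in\mathcal K,\ \nu\in\mathcal N_{\rho_0}}\mathbb P\big(\mathcal L(\widetilde M,\operatorname{supp}\mu)\ge\varepsilon\big)=0.$$

**Proof.** The pairs of models in Theorem 1 whose loss is at least $\varepsilon$ form a compact set. On that set $\mathsf W_1(\mu*\nu,\mu'*\nu')$ is continuous and nonzero, hence bounded below. On the other hand,
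$$\mathsf W_1(\widetilde\mu*\widetilde\nu,\mu*\nu)\le2\mathsf W_1(\mathbb P_N,\mu*\nu).$$
The right side tends to zero in probability, uniformly over distributions on a fixed ball. ∎

The same proof gives uniformly consistent estimates of the second fundamental form, the sampling density and the noise distribution.

## 5. Discussion and Conclusion

### 5.1 Relation to Previously Established Results

The theorems of [3, 9] allow noise of any size and general signals, but require independent noise blocks. Theorem 1 allows every bounded noise distribution of sufficiently small radius, and requires a manifold. Neither result contains the other.

Several ideas in the proof are classical. Separating the factors of a convolution through zero sets goes back to Lane and Bates [14]. Lower bounds for Fourier transforms on balls of logarithmic radius come from Ehrenpreis [6]. Reading the location of singularities from growth on that scale follows Hörmander [11, Chapter XVI]. Lemma 6 is a subharmonic variant of Ekeland's principle [7]. The additional step is the descent in Lemma 7, which finds a frequency where the noise is harmless without losing the packet.

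### 5.2 Remaining Questions

We have not proved the theorem for every closed smooth manifold. For instance, the definition excludes surfaces in $\mathbb R^3$ that contain a piece of a circular cylinder. We know of no counterexample in the excluded cases.

The radius $\rho_0$ comes from compactness. It is not explicit, and it depends on $D$, $L$ and $\mathcal K$ rather than on curvature alone. Corollary 5 gives no rate of convergence, and its estimator is not an efficient algorithm.

# Appendix

## Notation

The index $j$ is usually omitted, and estimates hold for all sufficiently large $j$. Constants $C$ depend only on $D$ and $L$. Constants $C'$ may also depend on $m$ and on other fixed choices, but not on $j$. For $z\in\mathbb C$ we write $z=t+ib$.

## A. Low Frequencies: Proof of Proposition 2

Fix a unit vector $\theta$, put $H=\max_{M_j}\theta\cdot y$, and define
$$f(z)=\int e^{z(\theta\cdot y-H)}d\mu(y),\qquad g(z)=\int e^{z\theta\cdot y}d\beta(y).$$
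On the right half-plane $|f|\le1$, and (1) and (2) give
$$|f(z)g(z)|\le C'(1+|z|)^me^{3\rho|z|}.$$
The mass near a maximum point gives $f(t)\ge(1+t)^{-d}/C$ for $t\ge0$.

Apply the Poisson inequality to $\log|g|$ on the disc $|z-t|\le t$. At $t(1\pm i/2)$ the Poisson kernel is at most $3$. The nonnegative function $-\log|f|$ has boundary mean at most $-\log f(t)$. Therefore, with $m'=m+3d$,
$$|g(z)|\le C'(1+|z|)^{m'}e^{C\rho|z|}\tag{3}$$
on the rays $z=t(1\pm i/2)$. Replacing $\theta$ by $-\theta$ gives the opposite rays.

These four rays bound sectors of opening less than $\pi$. In a sector with unit bisector $\omega$, apply the Phragmén–Lindelöf principle to $g(z)(1+z/\omega)^{-m'}e^{-C\rho z/\omega}$. This extends (3) to all of $\mathbb C$.

Let $Q_k$ be the homogeneous Taylor term of $\widehat\beta$ of degree $k$. By Cauchy's inequality, on the real unit sphere,
$$|Q_k|\le C'(1+r)^{m'}e^{C\rho r}r^{-k}\qquad(r>0).$$
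By polarization, $|Q_k(\zeta)|$ is at most $(6|\zeta|)^k$ times this bound. Taking $r=12|\zeta|$ and summing gives
$$|\widehat\beta(\zeta)|\le C'(1+|\zeta|)^{m'}e^{C\rho|\zeta|}\qquad(\zeta\in\mathbb C^D).\tag{4}$$

Every subsequence of $\widehat\beta_j$ thus has a further subsequence converging locally uniformly to a polynomial. This polynomial has no constant or linear term, since $\beta_j$ has zero mass and zero mean. Also $\widehat{\nu_j'}\to1$. By (2), every limit point of $\alpha_j$ has the form $Q(\partial)\mu_\infty$, where $Q$ has no terms of degree below two.

Suppose $Q\ne0$. Let $k\ge2$ be its degree and $Q^{\rm top}$ its leading part. For a vector $a$ and a smooth function $\chi$ supported near $M$, the function
$$\chi(y)\,\big[a\cdot(y-\pi_{M_j}y)\big]^{k-1}\big[a\cdot(y-\pi_{M_j'}y)\big]$$
vanishes on $M_j\cup M_j'$. Integrating against $\alpha_j$ and passing to the limit gives
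$$\int\chi(x)\,Q^{\rm top}(a-P_xa)\,d\mu_\infty(x)=0.$$
Hence $Q^{\rm top}$ vanishes on every normal space. Every vector is normal at a maximum point of its height function, so $Q^{\rm top}=0$, a contradiction. ∎

## B. Wave Packets

### B.1 Proof of Proposition 3

By a partition of unity, we may assume that near $\operatorname{supp}\chi$ the manifolds $M_j,M_j'$ are graphs $y''=g(y')$ and $y''=g'(y')$ over a fixed $d$-plane $T$. On both graphs, a test function $F$ equals $F_0(y')+F_1(y')\cdot y''$, where
$$F_1=\int_0^1\nabla_{y''}F\big(y',g+t(g'-g)\big)dt,\qquad F_0=F(y',g)-F_1\cdot g.$$
This costs one derivative. After cutting off $F_0,F_1$ and expanding them in Fourier integrals on $T$, it suffices to show
$$|\widehat{\chi_1\alpha}(\xi)|\le C'(1+|\xi|)^{q+D}\qquad(\xi\in T),$$
for $\chi_1=\chi$ and for each $\chi_1=\chi y_i''$.

Otherwise there are $\xi_j\in T$, along a subsequence, with $\lambda=|\xi_j|\to\infty$ and $|\widehat{\chi_1\alpha}(\xi_j)|\ge\lambda^{q+D}$. For $s=\lambda^{3/2}$,
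$$\widehat{\chi_1\alpha}(\xi_j)=(s/2\pi)^{D/2}\int W_s(\chi_1\alpha)(x,\xi_j)\,dx.$$
By (1), points farther than $\lambda^{-1/2}$ from the support contribute less than any power of $\lambda$. Some remaining point $x_j$ therefore has $|W_s(\chi_1\alpha)(x_j,\xi_j)|\ge\lambda^{q+D/4}/C$.

Expand $\chi_1$ in a Fourier integral. Its frequencies beyond $\sqrt\lambda$ are negligible, so $|W_s\alpha(x_j,\xi_j+\eta)|\ge\lambda^q$ for some $|\eta|\le\sqrt\lambda$. A nonzero vector in $T$ is never normal to a graph over $T$. A further subsequence is thus a packet of order $q$, contrary to the hypothesis. ∎

### B.2 Moving a Packet

For the rest of the appendix, fix a probe at $(x,e)$ and suppose there is a packet there of order $q$, where $q=2D$ or $q=m-3D-1$. Work along its subsequence, and put
$$\ell=\log\lambda,\qquad\sigma_1=\mu_j,\qquad\sigma_2=\lambda^{-m}\alpha_j,\qquad a=2(m-q)+1.$$

If a point of $M_j'$ is at distance $\varepsilon$ from $M_j$, testing against the squared distance gives $\varepsilon^{d+2}\le C'\omega_j$. The packet gives $\omega_j\le2\lambda^{-q}$. Since $q\ge d+3$, the manifold $M_j'$ lies within $1/\lambda$ of $M_j$.

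Let $\bar x=\pi_{M_j}x_j$, let $n$ be any unit normal to $M_j$ at $\bar x$, and put $H=\max_{M_j}n\cdot y$. In the next two estimates, $\xi$ is real, $|\xi|+|z|=O(\lambda)$ and $s\le\lambda^2$.

Within $2/\lambda$ of $M_j$ we have $|n\cdot(y-\bar x)|\le C|y-x_j|^2+C/\lambda$. Hence (1) gives
$$\big|e^{izn\cdot\bar x}\,W_s\sigma_2(x_j,\xi+zn)\big|\le C'\qquad\text{when }s\ge C|z|.\tag{5}$$

For $0\le s'\le s$, the transform $W_s$ is an average of translates of $W_{s'}$, multiplied by phases, against the Gaussian distribution $N(0,(s-s')I)$. Bounding its tail with (1) gives, for $b\ge0$, $r>0$, $i=1,2$ and any center $x'$,
$$|W_s\sigma_i(x',\xi+zn)|\le\sup_{\eta\in\mathbb R^D,\ |\eta|\le r}|W_{s'}\sigma_i(x',\xi+\eta+zn)|+C'e^{Hb-r^2/(4s)}.\tag{6}$$

Rescale the probe vector so that $\theta-\theta_0\in N_xM$. Let $\mathcal B$ be the real ball with center $\lambda\theta$ and radius $\varepsilon_0\lambda$. Choose $\varepsilon_0\le1$ so small that the isolated critical point $p$ and the strict depth inequalities persist for all frequencies in $\mathcal B$.

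There is a point $\xi$ in the concentric half of $\mathcal B$ with
$$|W_{\lambda^{3/2}}\sigma_2(x_j,\xi)|\ge\lambda^{-a}.\tag{7}$$
To see this, use (5) with normals tending to the direction of $\theta-\theta_0$, on a disc $|z|\le K\lambda$. A real interval of length proportional to $\lambda$ maps into that half-ball. For a large fixed $K$, this interval has harmonic measure at least $1/2$ at $z=0$, where the function has modulus at least $\lambda^{q-m}$. The two-constants theorem gives (7). If $\theta=\theta_0$, no move is needed.

From now on, $n=n_j$ is a unit normal at $\bar x$ converging to the normal of the probe.

### B.3 A Lower Bound for the Signal

For $\xi\in\mathcal B$, let $p_j$ be the critical point of $\xi$ on $M_j$ near $p$. Then
$$|W_s\sigma_1(p_j,\xi)|\ge\lambda^{-d}\qquad\text{for }Cr_0^{-2}\ell\le s\le\ell^2.\tag{8}$$
Indeed, stationary phase [11, Theorem 7.7.5] gives a contribution of order $\lambda^{-d/2}$ from $p_j$. The derivatives of the window cost only powers of $\ell$ in the remainder. Outside radius $r_0/4$, the window is at most $\lambda^{-d}$.

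By (6) with $s'=0$, there is consequently $R_0=R_0(D,L,r_0)\geq1$ such that
$$\sup_{\eta\in\mathbb R^D,\ |\eta|\le R_0\ell}|\widehat\sigma_1(\xi+\eta)|\ge\tfrac12\lambda^{-d}\qquad(\xi\in\mathcal B).\tag{9}$$

## C. Descent through the Scales

### C.1 Removing the Common Factor

By (F2), write $\widehat\sigma_1=GA_1$ and $\widehat\sigma_2=GA_2$, with $A_1,A_2$ relatively prime. Equation (2) becomes
$$A_2\,\widehat{\nu'}=\lambda^{-m}A_1\widehat\beta,$$
so $A_1$ divides $\widehat{\nu'}$.

The function $\lambda^{-1}\log|\widehat{\nu'}(\lambda\zeta)|$ is at most $\rho|\zeta|$ and vanishes at zero. It therefore tends to zero in $L^1_{\rm loc}$. Its complex Hessian dominates that of $\lambda^{-1}\log|A_1(\lambda\zeta)|$. By (F3), we may move a nonvanishing holomorphic factor into $G$ so that the latter function also tends to zero in $L^1$ on $|\zeta|<|\theta|+20$.

Define
$$u_i=\log|\widehat\sigma_i|,\qquad u=\max(u_1,u_2),\qquad v=\log\max(|A_1|,|A_2|).$$
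Thus $u=v+\log|G|$, and
$$\log|A_1|\le v\le\log|A_1|+\log^+|\widehat\beta|+\big|\log|\widehat{\nu'}|\big|.$$
Using (4) and the sub-mean-value inequality, on $|\zeta|\le(|\theta|+10)\lambda$ we obtain
$$\operatorname{mean}|v|=o(\lambda),\qquad\sup v\le o(\lambda).\tag{10}$$

The function $v$ also inherits regularity from the signal. On this ball, (1) gives $u\le C|\operatorname{Im}\zeta|+\ell$. By (9) and (F1), the Riesz mass of $u$ on $B(\xi,r)$ is at most $Cr^{2D-1}$, for $\xi\in\mathcal B$ and $R_0\ell\le r\le\lambda$. The same holds for $v$, since $u-v$ is subharmonic. For $2R_0\ell\le w\le\lambda/10$, it follows that
$$|\nabla^2v_w|\le C/w\ \text{ on }B(\xi,2w),\qquad v_w(\xi)-v_{w/2}(\xi)\le Cw.\tag{11}$$
For the first bound, decompose $v$ on $B(\xi,\lambda)$ into a Newtonian potential and a harmonic function. A dyadic shell of radius $r\ge w$ contributes $C/r$ to the Hessian, the central ball contributes $C/w$, and the harmonic part contributes $C/\lambda$. The second bound is Jensen's formula.

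Summing the second bound up to a scale $\varepsilon\lambda$, applying (10), and letting $\varepsilon\to0$ shows that
$$v_w(\xi)\ge-o(\lambda)\tag{12}$$
uniformly in these ranges.

Finally, define
$$V_w(\zeta)=\sup_\pi\int v(\zeta+\eta)\,d\pi(\eta),$$
where $\pi$ runs over probability measures of mean zero on the closed complex ball of radius $w$. This family is compact, so $V_w$ is upper semicontinuous and plurisubharmonic. Clearly $v_w\le V_w$. Since $v\le v_w$, Taylor's formula and (11) also give
$$V_w(\xi)\le v_w(\xi)+Cw\qquad(\xi\in\mathcal B).\tag{13}$$

### C.2 A Contact Lemma

Let $\square_\tau=\{t+ib:|t|,|b|\le\tau\}$.

**Lemma 6.** *Let $F,\Psi$ be subharmonic near $\square_\tau$ and finite at zero. Suppose that on $\square_\tau$,*
$$F(z)\le F(0)+\delta|b|+E,\qquad\Psi(z)\le\Psi(0)+E',$$
*where $E+E'<\varepsilon\tau/16$. Then there are a real $t_1$ with $|t_1|\le\tau/4$ and a subharmonic $S$, finite at $t_1$, such that $\Psi(t_1)\ge\Psi(0)-E$ and*
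$$(F+S)(z)\le(F+S)(t_1)+(\delta+2\varepsilon)|b|\qquad\text{on }\square_\tau.$$

**Proof.** Put $S=\Psi-\varepsilon\operatorname{Re}(z^2)/\tau$, and maximize $F+S-(\delta+2\varepsilon)|b|$ on the square. Comparison with zero shows that every maximizer satisfies
$$\varepsilon|b|+\varepsilon t^2/\tau\le E+E'.$$
All maximizers therefore lie in $\square_{\tau/4}$.

The function being maximized is subharmonic on each open half-square. A nonreal maximizer would make it constant there, contradicting this location bound. So a maximizer $t_1$ is real. Lastly, $F(t_1)+\Psi(t_1)\ge F(0)+\Psi(0)$ and $F(t_1)\le F(0)+E$. ∎

### C.3 The Descent

For a scale parameter $R$, set
$$w=R\ell,\qquad\tau=R^{3/2}\ell,\qquad s(R)=R^{8/5}\ell.$$
Call a real frequency $\xi$ *$(R,\delta)$-flat* if there is a subharmonic $S$ near $\square_\tau$, finite at zero, such that
$$V_w(\xi+zn)+S(z)\le V_w(\xi)+S(0)+\delta|b|\qquad\text{on }\square_\tau.\tag{14}$$

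**Lemma 7.** *Let $0<\delta_*\le1$. For every fixed $R$ that is sufficiently large in terms of $D,L,r_0,a,\delta_*$, and all large $j$, there is an $(R,\delta_*)$-flat frequency $\xi$ with*
$$|\xi-\lambda\theta|\le\tfrac34\varepsilon_0\lambda,\qquad|W_{s(R)}\sigma_2(x_j,\xi)|\ge\lambda^{-a-4}.$$

**Proof.** *Initial scale.* Let $R^\sharp$ be the largest number $2^kR$ for which the corresponding $\tau^\sharp$ is at most $\varepsilon_0\lambda/10$. Apply (6) to (7), with $r=\lambda^{4/5}$. At the cost of a factor two, this gives a nearby frequency $\xi$ for the window $s(R^\sharp)$. By (5),
$$\psi(z)=\log\big|e^{izn\cdot\bar x}W_{s(R^\sharp)}\sigma_2(x_j,\xi+zn)\big|\le\ell\qquad\text{on }\square_{\tau^\sharp}.$$

By (10) and (12), the function $F(z)=V_{w^\sharp}(\xi+zn)$ is at most $F(0)+E$, for some $0<E=o(\lambda)$. Apply Lemma 6 with $\Psi=(E/\ell)\psi$, $\delta=0$ and $\varepsilon=\delta_*/4$. It gives an $(R^\sharp,\delta_*/2)$-flat frequency, and the packet loses at most a factor $\lambda$.

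*Halving the scale.* In this step, $R$ denotes the current scale. Suppose $\xi$ is $(R,\delta)$-flat and its packet has modulus at least $\lambda^{-a-4}$. Put $\varepsilon=R^{-1/20}$.

Apply (6) with $s'=s(R/2)$ and $r=\varepsilon w/2$. The tail is $C'\lambda^{-R^{3/10}/16}$. Thus some real $\xi'$ with $|\xi'-\xi|\le\varepsilon w/2$ retains half the modulus for the new window.

Define $\xi''$ by $\xi=(1-\varepsilon)\xi'+\varepsilon\xi''$. Both points lie within $w/2$ of $\xi$. The definition of $V_w$ gives
$$(1-\varepsilon)V_{w/2}(\xi'+zn)+\varepsilon V_{w/2}(\xi''+zn)\le V_w(\xi+zn).$$
At $z=0$, the two sides differ by at most $Cw$, by (11), (13) and $v_{w/2}\le V_{w/2}$. Hence
$$F(z)=V_{w/2}(\xi'+zn)+\frac{S(z)+\varepsilon V_{w/2}(\xi''+zn)}{1-\varepsilon}$$
satisfies $F(z)\le F(0)+\delta|b|/(1-\varepsilon)+Cw$ on $\square_\tau$.

Define $\psi$ as before, now using $\xi'$ and $s(R/2)$. Again $\psi\le\ell$ by (5). Apply Lemma 6 with $\Psi=R^{11/10}\psi$. Its hypothesis holds for large $R$, because
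$$E+E'\le CR\ell+(a+6)R^{11/10}\ell,\qquad\varepsilon\tau=R^{29/20}\ell.$$
The square for scale $R/2$, centered at $t_1$, lies inside $\square_\tau$. Therefore $\xi'+t_1n$ is
$$\Big(R/2,\ \frac{\delta}{1-\varepsilon}+2\varepsilon\Big)\text{-flat}.$$
This last move decreases $\psi$ by at most $CR^{-1/10}\ell$.

*Total losses.* Iterate down to the prescribed scale. If that scale is large enough, the sums of $R^{-1/20}$ and $R^{-1/10}$ over all steps are as small as we wish. Thus $\delta\le\delta_*$ throughout, and the contact moves in these steps lose at most a factor $\lambda$ in total.

There are fewer than $\log_2\lambda$ steps, so the factors of two lose at most another $\lambda$. The modulus therefore stays above $\lambda^{-a-4}$. The total displacement is at most $\tau^\sharp+o(\lambda)$. This keeps all frequencies used inside $\mathcal B$ and gives the stated location. ∎

## D. Comparing Depths: Proof of Proposition 4

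Put $\delta_*=c/40$ and $\Lambda=C_1/c$, where $C_1$ is a large constant depending only on $D,L$. The constants are chosen in the order $C_1$, $c_*$, $R$. Take $\xi$ from Lemma 7, and set
$$h=\Lambda w,\qquad s_*=C_2h,$$
where $C_2\ge1$ is a large constant depending only on $D,L$. For large $R$ we have $h\le\tau$ and $s_*\le s(R)$.

Use a bar for mollification followed by restriction to the line, so that $\bar u_i(z)=(u_i)_w(\xi+zn)$. We show that $\bar u_1$ and $\bar u_2$ nearly agree on the disc $|z|\le h$, and then that the depth hypotheses force them apart.

### D.1 The Two Transforms Have Nearly the Same Growth

Put $y_1=p_j$ and $y_2=x_j$. By (8), Lemma 7 and (6), there are real $\xi^{(i)}$ within $w/2$ of $\xi$ such that
$$|W_{s_*}\sigma_i(y_i,\xi^{(i)})|\ge\lambda^{-a-5}\qquad(i=1,2).\tag{15}$$
Apply (6) again, with $s'=0$ and $r=w/2$. For large $R$, each $u_i$ is at least $-w$ somewhere in $B(\xi,w)$. By (F1), $\bar u_i(0)\ge-Cw$. Also $\bar u(0)\le Cw$.

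Since $\log|A_i|=v-(u-u_i)$, the function
$$\bar v+S-(\bar u-\bar u_i)$$
is subharmonic. Its sub-mean-value inequality, together with $v_w\le V_w$, (13) and (14), gives
$$\operatorname*{mean}_{|z|\le h}\,(\bar u-\bar u_i)\le Cw+\delta_*h\qquad(i=1,2).\tag{16}$$
The integrands are nonnegative.

### D.2 One Transform Grows Slowly

Let $(i,k)=(1,2)$ in case (i) of the proposition, and $(i,k)=(2,1)$ in case (ii). We claim that
$$\bar u_i(z)\le(H-c)b+Cw\qquad(|z|\le h,\ b\ge0).\tag{17}$$

In case (i), split $\sigma_1$ smoothly into a part supported at depth greater than $c$ and a part supported away from all critical points. The first part satisfies the required pointwise bound directly. The second is $O(\lambda^{-K})$ for every $K$, by integration by parts. Indeed, the imaginary part of the frequency is $O(\ell)$, so each derivative of the amplitude is bounded by one fixed power of $\lambda$ times a power of $\ell$.

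In case (ii), Proposition 3 supplies a cutoff $\chi$, equal to one near $\{\Delta_n\le c\}$, for which $\|\chi\alpha\|_{-5D}$ is bounded. By (1), on $B(\xi+zn,w)$,
$$|\widehat{(1-\chi)\sigma_2}|\le e^{(H-c)b+Cw},\qquad|\widehat{\chi\sigma_2}|\le\lambda^{5D-m}e^{Hb+Cw}.$$
Thus (17) holds if $m\ge5D+\Lambda R$. In this case $a=6D+3$, so $R$ depends only on $D,L,c,r_0$. This defines $m_0$.

### D.3 The Other Transform Grows Quickly

Put $\vartheta=c_*c^2$. The nearest point of $M_j$ to $y_k$ has depth less than $\vartheta$.

Depth is a nonnegative function with bounded Hessian on a closed manifold, so its squared gradient is at most $C$ times its value. Taylor's formula therefore gives, within $2/\lambda$ of $M_j$,
$$-C/\lambda\le H-n\cdot y\le2\vartheta+C|y-y_k|^2+C/\lambda.$$
By (1) and the choice of $C_2$, the subharmonic function
$$\phi(z)=\log\big|e^{izH}W_{s_*}\sigma_k(y_k,\xi^{(k)}+zn)\big|$$
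is at most $2\vartheta h+\ell$ on $|z|\le h$. By (15), $\phi(0)\ge-(a+5)\ell$.

Set $J=2\vartheta h+(a+6)\ell$. The sub-mean-value and Markov inequalities give $\phi\ge-20J$ outside one twentieth of the disc. The region $b\ge h/2$ occupies more than $0.19$ of the disc. Hence both inequalities hold on a set $\Omega$ occupying at least one tenth of it.

For $z\in\Omega$, apply (6) with $s'=0$ and $r=w/2$. Its tail is
$$C'\exp\Big(Hb-\frac{h}{16C_2\Lambda^2}\Big).$$
Choose $c_*=(2000\,C_2C_1^2)^{-1}$ and then $R$ large. The tail is then at most $\frac12e^{Hb-20J}$, and $20J+1\le w$. So $u_k\ge Hb-w$ at some point of $B(\xi+zn,w)$. On $B(\xi+zn,4w)$ we have $u_k\le Hb+Cw$. By (F1),
$$\bar u_k(z)\ge Hb-Cw\qquad(z\in\Omega).\tag{18}$$

Combining (16), (17) and (18) gives
$$\frac1{10}\Big(\frac{ch}{2}-Cw\Big)\le Cw+\frac{ch}{40}.$$
Thus $C_1w=ch\le Cw$, with $C$ depending only on $D$ and $L$. This is false when $C_1$ is chosen large enough. The assumed packet cannot exist, which proves both parts of Proposition 4. ∎

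## References

1. E. Aamari and C. Levrard (2019). Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.* 47.
2. Y. Aizenbud and B. Sober (2021). Non-parametric estimation of manifolds from noisy data. arXiv:2105.04754.
3. J. Capitao-Miniconi, É. Gassiat and L. Lehéricy (2023). Support and distribution inference from noisy data. arXiv:2304.09452.
4. J. Chen, R. Li and Z. Yao (2026). Estimation of Riemannian quantities from noisy data via density derivatives. arXiv:2603.27171.
5. A. Córdoba and C. Fefferman (1978). Wave packets and Fourier integral operators. *Comm. Partial Differential Equations* 3.
6. L. Ehrenpreis (1960). Solution of some problems of division, IV. *Amer. J. Math.* 82.
7. I. Ekeland (1974). On the variational principle. *J. Math. Anal. Appl.* 47.
8. C. Fefferman, S. Ivanov, M. Lassas and H. Narayanan (2023). Fitting a manifold to data in the presence of large noise. arXiv:2312.10598.
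9. É. Gassiat, S. Le Corff and L. Lehéricy (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* 50.
10. C. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman (2012). Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.* 40.
11. L. Hörmander (1983). *The Analysis of Linear Partial Differential Operators*, I and II. Springer.
12. L. Hörmander (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland.
13. D. N. Kaslovsky and F. G. Meyer (2014). Non-asymptotic analysis of tangent space perturbation. *Information and Inference* 3. arXiv:1111.4601.
14. R. G. Lane and R. H. T. Bates (1987). Automatic multidimensional deconvolution. *J. Opt. Soc. Amer. A* 4.
15. P. Niyogi, S. Smale and S. Weinberger (2011). A topological view of unsupervised learning from noisy data. *SIAM J. Comput.* 40.
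16. W. Qiao and Z. Yao (2026). Manifold fitting by log-density ridges under Gaussian noise. arXiv:2612.35270.
17. S. M. Schennach and Y. Hu (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *J. Amer. Statist. Assoc.* 108.
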